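# A $\kappa^{5/6}$ Barrier for Local Error Analysis of Underdamped Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler, Chewi, and Zhang showed that a discretization of the underdamped Langevin diffusion samples a strongly log-concave target from a warm start in $\widetilde O(\kappa^{5/6}d^{1/3}/\varepsilon^{2/3})$ steps, and asked whether $5/6$ can be lowered to $1/2$. Their proof uses only the one-step weak and strong errors of the randomized midpoint method. We show that these error bounds cannot imply a better rate. Let $\kappa$ be large, $d\ge\kappa^2$, and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$, and fix any constant friction and step size in the usual range. Then $\kappa^{5/6-o(1)}d^{1/3}/\varepsilon^{2/3}$ steps are needed to guarantee total variation error $\varepsilon$ for all integrators obeying these bounds, even from initial Rényi divergence $\kappa^{o(1)}$. The lower bound concerns this class of integrators, not the randomized midpoint method itself.

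The proof rests on an instability of the diffusion at low friction $\gamma$. For every $\delta>0$, we construct a strongly convex potential with condition number $O(\gamma^{-\delta})$ for which a small state-dependent error in the temperature is amplified by a factor of order $\gamma^{-1/2+\delta}$ in the invariant law.

## 1 Introduction

Consider the problem of sampling from $\pi\propto e^{-V}$ on $\mathbb R^d$, where $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$ and $\kappa:=\beta/\alpha$. Many algorithms for this problem discretize the underdamped Langevin diffusion
$$
dX_t=P_t\,dt,\qquad dP_t=-(\nabla V(X_t)+\gamma P_t)\,dt+\sqrt{2\gamma}\,dB_t, \tag{ULD}
$$
whose invariant law is $\boldsymbol\pi:=\pi\otimes\mathcal N(0,I)$. At friction $\gamma\asymp\sqrt\alpha$, its relaxation time is of order $\alpha^{-1/2}$ [CLW23, Lu26]. This suggests an iteration count proportional to $\sqrt\kappa$, known as the ballistic rate.

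**Local error analysis.** Altschuler, Chewi, and Zhang [ACZ25] carried part of this speed-up over to discrete time. They built a framework which converts one-step errors of an integrator into a bound in KL divergence, without requiring contractivity. For a variant of the randomized midpoint method of [SL19] with step size $h$, they proved that the strong and weak errors satisfy
$$
\mathcal E^{\rm s}\lesssim\beta h^2\,\Xi,\qquad \mathcal E^{\rm w}\lesssim\beta^2h^4\,\Xi,\qquad \Xi(x,p):=\|p\|+\sqrt{\gamma dh}+h\|\nabla V(x)\|. \tag{1.1}
$$
From (1.1) they deduced the warm-start rate $\widetilde O(\kappa^{5/6}d^{1/3}/\varepsilon^{2/3})$.

**Is the deduction lossy?** At low friction, the framework treats a convex potential exactly as it treats a non-convex one. It pays for the strong error afresh in every time interval of length $\beta^{-1/2}$, although the run lasts for time $\alpha^{-1/2}$. One might therefore expect a more careful use of convexity to lower the exponent $5/6$, for every integrator satisfying (1.1) at once. We show that it cannot.

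### 1.1 Contribution

Our main result matches the exponents of all three parameters.

**Theorem 1.1** (Informal version of Theorem 4.2). *Fix $\delta>0$. Let $\kappa$ be large, $d\ge\kappa^2$, and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$. Fix any friction $\gamma\le\sqrt{32\beta}$ and step size $h\le h_0/\sqrt\beta$, where $\varepsilon_0,h_0$ are universal constants. Suppose that $N$ steps give total variation error at most $\varepsilon$ for every such target, every integrator satisfying (1.1), and every initialization with $\log(1+\chi^2)\le\kappa^\delta$. Then*
$$
N\ge\kappa^{5/6-\delta}\,d^{1/3}/\varepsilon^{2/3}.
$$

More generally, for local errors of any fixed order $r\ge2$ (Definition 4.1), the bound is $\kappa^{1/2-\delta}(\kappa d/\varepsilon^2)^{1/(2r-1)}$ in the same regime.

The hard integrators are Markov kernels tailored to the target. So the theorem is neither a query lower bound nor a lower bound for the randomized midpoint method. It says that, at constant friction and step size, any improvement on [ACZ25] must use a property of the scheme other than (1.1).

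The main ingredient is a statement about the diffusion. Let the temperature depend on the state:
$$
dX_t=P_t\,dt,\qquad dP_t=-(\nabla V(X_t)+\gamma P_t)\,dt+\sqrt{2\gamma\,\Theta(X_t,P_t)}\,dB_t. \tag{1.2}
$$
For the standard Gaussian target, the stationary value of $\mathbb E x_1^2$ changes by exactly the mean of $\Theta-1$, whatever the friction (Remark 3.2). Other convex potentials can be far more sensitive.

**Theorem 1.2** (Informal version of Theorem 3.1). *Fix a small $\delta>0$. For all small $\gamma$, there are a potential with $\gamma^\delta I\preceq\nabla^2V\preceq2I$, in a dimension depending only on $\delta$, and a smooth $\Theta\not\equiv1$, such that (1.2) has an invariant law $\boldsymbol\mu$ with*
$$
\boldsymbol\mu(x_1^2)-\boldsymbol\pi(x_1^2)\ge\tfrac12\,\gamma^{-1/2+\delta}\,\|\Theta-1\|_{L^2(\boldsymbol\pi)}.
$$

### 1.2 Techniques

**Temperature errors as local errors.** Take $\beta\asymp1$. Running (1.2) for time $h$ is consistent with (1.1) when the mean square of $\Theta-1$ is at most about $h^3/\gamma$ per coordinate. A constant temperature error on a Gaussian target then forces $h^3\lesssim\gamma\varepsilon^2/d$, which gives only the exponent $2/3$. Theorem 1.2 gains almost another factor of $\gamma$, which gives $5/6$.

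**Fine scales in a Poisson equation.** Let $u$ solve the Poisson equation for an observable $f$. To first order, the temperature error changes the mean of $f$ by $\gamma\,\boldsymbol\pi((\Theta-1)\Delta_pu)$. We therefore want $u$ to be large, of order $1/\gamma$, and also to oscillate at the noise scale $\sqrt\gamma$. These goals conflict. The first requires the dynamics to remember $f$ for time $1/\gamma$. The second calls for chaotic motion, which erases memory.

**Rare episodes of chaos.** We reconcile them by making the chaos rare. The potential has a *memory* oscillator, a *clock* coordinate, and $k$ *gate* coordinates. Most of the time these evolve as independent harmonic oscillators. When the clock crosses a certain interval while all gate coordinates are small, the memory receives a sequence of kicks. Each kick is weak enough to preserve convexity, but together they stretch distances by a factor of more than $\gamma^{-0.9}$ in polylogarithmic time. The gate makes a second episode unlikely within time $1/\gamma$, so the energy produced by the first one persists.

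### 1.3 Related work

**Lower bounds for discretizations.** Cao, Lu, and Wang [CLW21] proved that the randomized midpoint method has the optimal order for pathwise approximation. That result does not constrain the error in law. The closest work to ours is that of Chen, Chewi, Lu, and Zhang [CCLZ26], who prove $W_2$ lower bounds for specific midpoint schemes, including $d^{1/3}/\varepsilon^{1/3}$ for the randomized ones at bounded condition number. They fix $\gamma=2\sqrt\beta$ and do not treat low friction. Our Section 4 has the same outline as their arguments: one coordinate forces a long run, and a product of biased coordinates forces a small step. Bou-Rabee [Bou26] rules out cold-start acceleration for standard Strang splittings. Our result instead concerns a class of integrators which does accelerate, and identifies by how much.

**Faster samplers.** Using path-space rejection sampling, [CCRZ26] achieves $\widetilde O(\kappa^{2/3}d^{1/3})$ queries at high accuracy. Theorem 1.1 shows that this rate cannot be derived from (1.1), even at constant accuracy.

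**Borrowed ideas.** Expressing numerical bias through a Poisson equation is standard [MST10]. State-dependent temperature is known to drive currents in periodic potentials [Büt87, Lan88], although that mechanism relies on non-convexity. Our kicks approximate a sawtooth map [PV87], and the creation of fine scales by a flow underlies enhanced dissipation [CKRZ08]. The regularity estimate in Appendix A.1 uses the coupling of Guillin and Wang [GW12].

## 2 Preliminaries

We write $z=(x,p)$. The semigroup of (ULD) is $\mathbf P_t$, and its generator is
$$
\mathcal L=p\cdot\nabla_x-\nabla V\cdot\nabla_p+\gamma(\Delta_p-p\cdot\nabla_p).
$$
The adjoints $\mathbf P_t^*$ and $\mathcal L^*$ in $L^2(\boldsymbol\pi)$ are obtained by conjugating with $p\mapsto-p$. For smooth $V$, both generators are hypoelliptic by Hörmander's theorem. The norm of $L^2(\boldsymbol\pi)$ is $\|\cdot\|_2$. The Hamiltonian flow, which is (ULD) with $\gamma=0$, is denoted $\Phi_t$. It preserves Lebesgue measure, which we write as $|\cdot|$.

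We use the following special case of [CLW23, Theorem 1].

**Proposition 2.1** ($L^2$ decay). *Let $V$ be smooth with $\alpha I\preceq\nabla^2V\preceq\beta I$, and let $0<\gamma\le\sqrt\alpha$. There are universal $c,C>0$ such that $\|\mathbf P_tF\|_2\le Ce^{-c\gamma t}\|F\|_2$ whenever $\boldsymbol\pi(F)=0$.*

We also use the standard dissipation inequality
$$
2\gamma\int_t^\infty\|\nabla_p\mathbf P_{t'}F\|_2^2\,dt'\le\operatorname{var}_{\boldsymbol\pi}(\mathbf P_tF). \tag{2.1}
$$
By Echeverría's theorem [EK86, Theorem 4.9.17], a probability measure is invariant for an SDE with Lipschitz coefficients if the generator applied to any $C_c^\infty$ function has integral zero.

Finally, the kernel $\hat{\mathbf P}^{\sf ULMC}$ solves (ULD) for time $h$ with $\nabla V$ frozen at the initial point. Its position update is
$$
x\mapsto x+h_1p-h_2\nabla V(x)+\mathcal N(0,h_3I), \tag{2.2}
$$
with scalars $0\le h_1\le h$, $0\le h_2\le h^2$, and $0\le h_3\le\gamma h^3$.

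## 3 Instability of the underdamped Langevin diffusion

### 3.1 Main result

**Theorem 3.1** (Amplification of temperature errors). *For every $\delta\in(0,1/100]$ there are $D\in\mathbb N$ and $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$. There are a smooth potential $V$ on $\mathbb R^D$ with $\gamma^\delta I\preceq\nabla^2V\preceq2I$, a function $\theta\in C_c^\infty(\mathbb R^{2D})$, and a smooth function $g$ such that:*

1. *$\|\theta\|_2^2\le\gamma$ and $\|\theta\|_\infty\le\gamma^{-\delta}$.*
2. *$\boldsymbol\pi(g)=0$, $\|g\|_2\le1$, and $\|g\|_\infty\le\frac12\gamma^{-1-\delta}$.*
3. *$\boldsymbol\pi(g\,x_1^2)\ge\gamma^\delta$.*
4. *For $|\eta|\le\gamma^{1+\delta}$, the law $(1+\eta g)\boldsymbol\pi$ is invariant for (1.2) with $\Theta=1+\eta\theta/(1+\eta g)$.*

*Moreover, $V(x)=x_1^2/2+V_1(x_2,\dots,x_D)+W(x)$ with $|W|,|\partial_1W|\le1$.*

**Remark 3.2** (Comparison with the Gaussian). Let $V=\|x\|^2/2$ and
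$$
u_0:=\frac{x_1^2+p_1^2}{2\gamma}+x_1p_1+\frac{\gamma x_1^2}2. \tag{3.1}
$$
The generator of (1.2) maps $u_0$ to $\Theta-x_1^2$. Hence, for bounded $\Theta$, any invariant law with finite second moments has $\mathbb Ex_1^2=\mathbb E\Theta$, and there is no amplification.

### 3.2 Construction of the potential

Fix an integer $k\ge5+25/\delta$ and put $D:=k+2$. Set
$$
\omega:=\gamma^{1/(k-5)},\qquad m:=\lceil\log(1/\gamma)\rceil,\qquad \sigma:=m^{-2},\qquad\tau:=m^{-10},\qquad M:=m^{13}.
$$
Thus $\omega^{25}\ge\gamma^\delta$. In this section and in Appendix A, constants may depend on $k$, the notation $\widetilde O$ hides a factor $Cm^C$, and $\gamma$ is sufficiently small in terms of $k$. In particular, $\widetilde O(\omega)=o(1)$.

Write $x=(\xi,y,s)\in\mathbb R\times\mathbb R\times\mathbb R^k$ for the memory, clock, and gate, and $p=(\dot\xi,\dot y,\dot s)$ for their momenta. Let $\psi$ be a smooth probability density supported in $[-1,1]$, and let $\psi_t:=\psi(\cdot/t)/t$. We define three smooth functions.

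**The kick.** Let $U$ be the $1$-periodic function with $U(0)=0$ and
$$
U''(a)=-3+3\sum_{n\in\mathbb Z}\psi_\sigma(a-n).
$$
Then $|U|,|U'|\le3$, and $U'$ has slope $-3$ on each interval $[n+\sigma,n+1-\sigma]$.

**The schedule.** Let $\varpi=6.28\ldots$ be the period of the cosine. Put $t_j:=j(M+\frac14)\varpi$ and $L:=t_m$, and let
$$
\varphi(y):=\frac1M\sum_{j=0}^{m-1}\sum_{i=1}^M\psi_\tau(y-t_j-i\varpi).
$$
This function is supported in $[1,L-1]$, and $L=\widetilde O(1)$.

**The gate.** Let $\Lambda:\mathbb R^k\to[0,1]$ equal $1$ for $\|s\|_\infty\le3L$ and $0$ for $\|s\|_\infty\ge4L$, with derivatives of size $O(1)$.

Given frequencies $\nu_1,\dots,\nu_k\in[\omega,2\omega]$, to be chosen in Lemma 3.5, define
$$
V:=\frac{\xi^2}2+\frac{\omega^2y^2}2+\frac12\sum_{i=1}^k\Bigl(\nu_i^2+\frac{\gamma^2}4\Bigr)s_i^2+W,\qquad W:=\omega^4\Lambda(s)\,\varphi(y)\,U(\xi/\omega^2).
$$

We check convexity. First, $|\partial_\xi^2W|\lesssim1/(M\tau\sigma)=1/m$. The mixed second derivatives of $W$ involving $\xi$ are $\widetilde O(\omega^2)$, and the remaining ones are $\widetilde O(\omega^4)$. Young's inequality and direct differentiation give
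$$
\tfrac12\omega^2I\preceq\nabla^2V\preceq2I,\qquad \|\nabla^jV\|_\infty=\widetilde O(\omega^{4-2j})\le\gamma^{-(j-2)/2}\quad(3\le j\le5). \tag{3.2}
$$
So $V$ has the properties stated in Theorem 3.1.

We will work in the box
$$
K:=\{|\xi|,|\dot\xi|\le2,\quad |y|,\|s\|_\infty\le4L,\quad|\dot y|,\|\dot s\|_\infty\le4\},\qquad K_0:=\tfrac12K.
$$
On the unit neighborhood of $K$, the density of $\boldsymbol\pi$ is comparable to $\omega^{k+1}=\gamma\omega^6$. Since $|K|=\widetilde O(1)$,
$$
\boldsymbol\pi(K)=\widetilde O(\gamma\omega^6). \tag{3.3}
$$

### 3.3 Fine scales in the Poisson equation

Let $f(\xi)$ be $\xi^2$ times a fixed smooth cutoff of $\xi/m$, so that $f=\xi^2$ for $|\xi|\le m$ and $0\le f\le\min(\xi^2,4m^2)$. Define
$$
u:=\int_0^\infty(\mathbf P_tf-\boldsymbol\pi(f))\,dt.
$$
We need three lemmas, which are proved in Appendix A. The first says that $u$ has no structure below the scale $\sqrt\gamma$.

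**Lemma 3.3** (Regularity). *If $F$ is bounded and $\boldsymbol\pi(F)=0$, then for $t\ge0$ and $0\le j\le4$,*
$$
\sup_K\|\nabla^j\mathbf P_{1+t}F\|\lesssim\gamma^{-j/2}\,\|F\|_\infty\min\{1,\gamma^{-C}e^{-c\gamma t}\}. \tag{3.4}
$$
*The same holds for $\mathbf P^*$. It also holds on any other compact set, with $\gamma^{-C}$ replaced by a constant depending on $\gamma$ and the set. The function $u$ is smooth, solves $\mathcal Lu=\boldsymbol\pi(f)-f$, and satisfies*
$$
\sup_K\|\nabla^ju\|=\widetilde O(\gamma^{-1-j/2}),\qquad0\le j\le4. \tag{3.5}
$$

An episode of chaos starts in the set $\mathcal A$ and ends in the set $\mathcal B$, where
$$
\begin{aligned}
\mathcal A&:=\{\|(\xi,\dot\xi)\|\le m^2\omega^2,\ \ |y|\le\tfrac\tau4,\ \ |\dot y-1|\le\tfrac\tau{4L},\ \ \|s\|_\infty\le1,\ \ \|\dot s\|_\infty\le1\},\\
\mathcal B&:=\{\|(\xi,\dot\xi)\|\le2m^2\omega^2,\ \ |y-L|\le\tau,\ \ |\dot y-1|\le\tfrac\tau{2L},\ \ \|s\|_\infty\le2L,\ \ \|\dot s\|_\infty\le2\}.
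\end{aligned}
$$
Their volumes satisfy $|\mathcal A|\ge\omega^4/\widetilde O(1)$ and $|\mathcal B|\le\widetilde O(1)\,|\mathcal A|$.

Let $E:=(\xi^2+\dot\xi^2)/2$ be the energy of the memory. Put $\lambda:=(3+\sqrt5)/2$ and $\ell:=m^{-3}\lambda^{-m}\le\gamma^{0.96}$. For $z\in\mathcal A$, let $\tilde z$ be obtained from $z$ by adding $\omega^2\ell$ to $\dot\xi$. The second lemma says that the Hamiltonian flow turns this tiny change into a visible change of energy.

**Lemma 3.4** (Stretching). *For $z\in\mathcal A$, the trajectories $\Phi_tz$ and $\Phi_t\tilde z$ stay in $K_0$ for $0\le t\le L$ and lie in $\mathcal B$ at time $L$. For all $z\in\mathcal A$ outside a set of volume $O(|\mathcal A|/m)$,*
$$
|E(\Phi_L\tilde z)-E(\Phi_Lz)|\ge\omega^4m^{-4}.
$$

The third says that this energy is remembered for time $1/\gamma$.

**Lemma 3.5** (Memory). *The frequencies $\nu_1,\dots,\nu_k$ can be chosen so that, for some number $u_*$,*
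$$
\frac1{|\mathcal B|}\int_{\mathcal B}\Bigl|u-\frac E\gamma-u_*\Bigr|\,dz=\widetilde O(\omega^5/\gamma).
$$

Fix these frequencies. Together, the lemmas show that the bound (3.5) on second derivatives is nearly attained.

**Proposition 3.6** (Large momentum Laplacian). *We have $\int_{K_0}(\Delta_pu)^2\,dz\ge\omega^{16}\gamma^{-4}/\widetilde O(1)$.*

*Proof.* By Lemma 3.5 and Markov's inequality, the part of $\mathcal B$ where $|u-E/\gamma-u_*|>\omega^4/(4m^4\gamma)$ has volume $\widetilde O(\omega)|\mathcal A|$. The maps $z\mapsto\Phi_Lz$ and $z\mapsto\Phi_L\tilde z$ preserve volume. So by Lemma 3.4, for $z$ in a set of volume at least $|\mathcal A|/2$,
$$
|u(\Phi_L\tilde z)-u(\Phi_Lz)|\ge\frac{\omega^4}{2m^4\gamma}. \tag{3.6}
$$

The initial difference is much smaller, since (3.5) gives $|u(\tilde z)-u(z)|\le\ell\,\widetilde O(\gamma^{-3/2})=\widetilde O(\gamma^{-0.54})$. Along a Hamiltonian trajectory in $K_0$, (3.5) also gives
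$$
\frac d{dt}u(\Phi_tz)=(\mathcal Lu-\gamma\Delta_pu+\gamma p\cdot\nabla_pu)(\Phi_tz)=-\gamma\Delta_pu(\Phi_tz)+\widetilde O(\gamma^{-1/2}).
$$
Both error terms are negligible compared with the right side of (3.6). Hence, whenever (3.6) holds,
$$
\int_0^L\bigl(|\Delta_pu(\Phi_tz)|+|\Delta_pu(\Phi_t\tilde z)|\bigr)\,dt\ge\frac{\omega^4}{4m^4\gamma^2}.
$$
Integrating over these $z$ and using volume preservation again,
$$
2L\int_{K_0}|\Delta_pu|\,dz\ge\frac{|\mathcal A|\,\omega^4}{8m^4\gamma^2}\ge\frac{\omega^8\gamma^{-2}}{\widetilde O(1)}.
$$
The claim follows from Cauchy–Schwarz, since $|K_0|=\widetilde O(1)$. ∎

### 3.4 The perturbed invariant law

*Proof of Theorem 3.1.* Let $\vartheta$ be a smooth $[0,1]$-valued cutoff, equal to $1$ on $K_0$ and supported in $K$, with derivatives of size $O(1)$. Identifying $\boldsymbol\pi$ with its density, define
$$
\theta:=\gamma^2\vartheta\,\Delta_pu,\qquad\rho:=\gamma\,\frac{\Delta_p(\theta\boldsymbol\pi)}{\boldsymbol\pi},\qquad g:=\int_0^\infty\mathbf P_t^*\rho\,dt.
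$$
Integration by parts gives, for every smooth $F$,
$$
\boldsymbol\pi(\rho F)=\gamma\,\boldsymbol\pi(\theta\Delta_pF). \tag{3.7}
$$

**Item 1.** By (3.5), $\|\nabla^j\theta\|_\infty=\widetilde O(\gamma^{-j/2})$ for $j\le2$. By (3.3), $\|\theta\|_2^2=\widetilde O(\gamma\omega^6)\le\gamma$.

**Item 2.** The function $\rho$ is supported in $K$, has mean zero, and satisfies $\|\rho\|_\infty=\widetilde O(1)$. By Proposition 2.1 and Lemma 3.3, the integral defining $g$ converges in $L^2(\boldsymbol\pi)$ and locally uniformly. Thus $\boldsymbol\pi(g)=0$ and $\mathcal L^*g=-\rho$, and $g$ is smooth by hypoellipticity. The strong Markov property at the hitting time of $K$, together with (3.4), gives
$$
\|g\|_\infty\le\sup_K\int_0^\infty|\mathbf P_t^*\rho|\,dt=\widetilde O(1/\gamma).
$$

For the $L^2$ bound, let $F\in C_c^\infty$. By (3.7) and one more integration by parts,
$$
|\boldsymbol\pi(gF)|\le\gamma\,\|\nabla_p\theta-p\theta\|_2\int_0^\infty\|\nabla_p\mathbf P_tF\|_2\,dt.
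$$
By Cauchy–Schwarz, (2.1), and Proposition 2.1, the integral over $[i/\gamma,(i+1)/\gamma]$ is $O(e^{-ci}\|F\|_2/\gamma)$. Summing over $i$ and using (3.3),
$$
\|g\|_2\lesssim\|\nabla_p\theta-p\theta\|_2\le\widetilde O(\gamma^{-1/2})\,\boldsymbol\pi(K)^{1/2}=\widetilde O(\omega^3)\le1.
$$

**Item 3.** By duality, (3.7), and Proposition 3.6,
$$
\boldsymbol\pi(gf)=\boldsymbol\pi(\rho u)=\gamma^3\,\boldsymbol\pi\bigl(\vartheta(\Delta_pu)^2\bigr)\ge\frac{\gamma^3\cdot\gamma\omega^6\cdot\omega^{16}\gamma^{-4}}{\widetilde O(1)}=\frac{\omega^{22}}{\widetilde O(1)}.
$$
Since $|W|\le1$, the coordinate $\xi$ has Gaussian tails under $\boldsymbol\pi$, so $\|f-\xi^2\|_2\le e^{-cm^2}$. Therefore $\boldsymbol\pi(g\xi^2)\ge\omega^{23}\ge\gamma^\delta$.

**Item 4.** We have $|\eta g|\le1/2$ and $|\Theta-1|\le2\gamma$, and $\Theta-1$ is smooth with compact support. So (1.2) has Lipschitz coefficients, and its generator is $\mathcal L+\gamma(\Theta-1)\Delta_p$. For $F\in C_c^\infty$, (3.7) and $\mathcal L^*g=-\rho$ give
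$$
\int\bigl(\mathcal LF+\gamma(\Theta-1)\Delta_pF\bigr)(1+\eta g)\,d\boldsymbol\pi=\eta\,\boldsymbol\pi(F\mathcal L^*g)+\eta\gamma\,\boldsymbol\pi(\theta\Delta_pF)=0.
$$
Invariance follows from Echeverría's theorem. ∎

## 4 Application to sampling

### 4.1 Main result

We measure local errors as in [ACZ25, Theorem 4.1].

**Definition 4.1** (Integrator of order $r$). A Markov kernel $\hat{\mathbf P}$ is an *integrator of order $r$* for $(V,\gamma,h)$ if, for every $z$, there is a coupling of $(\hat X,\hat P)\sim\delta_z\hat{\mathbf P}$ and $(X,P)\sim\delta_z\mathbf P_h$ such that
$$
\begin{aligned}
h^{-1}\|\hat X-X\|_{L^2}\vee\|\hat P-P\|_{L^2}&\le(\sqrt\beta h)^r\,\Xi(z),\\
h^{-1}\|\mathbb E\hat X-\mathbb EX\|\vee\|\mathbb E\hat P-\mathbb EP\|&\le(\sqrt\beta h)^{r+2}\,\Xi(z).
\end{aligned}
$$

For $r=2$, these are the bounds (1.1) of [ACZ25, Lemma 5.5] with constant one. Allowing a larger constant only enlarges the class.

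**Theorem 4.2** (Lower bound for local error analysis). *There are universal $h_0,\varepsilon_0>0$ with the following property. Let $r\ge2$ and $\delta>0$, and suppose that*
$$
\kappa\ge\kappa_0(r,\delta),\quad d\ge\kappa^2,\quad e^{-\sqrt d}\le\varepsilon\le\varepsilon_0,\quad0<\gamma\le\sqrt{32\beta},\quad0<h\le h_0/\sqrt\beta.
$$
*Fix $N\ge1$ and one of the two output rules $\boldsymbol\mu\hat{\mathbf P}^N$ and $\boldsymbol\mu\hat{\mathbf P}^{N-1}\hat{\mathbf P}^{\sf ULMC}$. Assume that the position marginal of the output is within $\varepsilon$ of $\pi$ in total variation for*

- *every smooth $V$ on $\mathbb R^d$ with $\alpha I\preceq\nabla^2V\preceq\beta I$,*
- *every integrator $\hat{\mathbf P}$ of order $r$ for $(V,\gamma,h)$, and*
- *every $\boldsymbol\mu$ with $\log(1+\chi^2(\boldsymbol\mu\,\|\,\boldsymbol\pi))\le\kappa^\delta$.*

*Then*
$$
N\ge\kappa^{1/2-\delta}\Bigl(\frac{\kappa d}{\varepsilon^2}\Bigr)^{1/(2r-1)}.
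$$

**Remark 4.3** (Tightness for $r=2$). The second output rule is the one used in [ACZ25]. The proof of Theorem 5.11 there accesses $\hat{\mathbf P}$ only through (1.1). It therefore provides the guarantee assumed above with $N=\kappa^{5/6+O(\delta)}d^{1/3}\varepsilon^{-2/3}$, up to factors polylogarithmic in $\kappa d/\varepsilon$.

For the rest of the section, assume the hypotheses of Theorem 4.2. We make three reductions.

- Rescaling space and time by a common factor preserves Definition 4.1, so we take $\beta=2$ and $\alpha=2/\kappa$.
- Decreasing $\delta$ strengthens the theorem, so we take $\delta\le\min\{1/100,1/(2r-1)\}$.
- We assume $N\le\kappa d/\varepsilon$, since otherwise the conclusion holds.

Let $\mathbf R$ be the identity kernel under the first output rule, and $\hat{\mathbf P}^{\sf ULMC}$ under the second. Implied constants are now universal, and $o(1)$ refers to $\kappa\to\infty$ with $r$ and $\delta$ fixed.

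### 4.2 From temperature errors to integrators

We now allow $\Theta$ in (1.2) to be a positive diagonal matrix, with $\Theta^{1/2}$ bounded and Lipschitz. Write $\hat Z_t=(\hat X_t,\hat P_t)$ for the solution, and set
$$
S(z)^2:=2\gamma\int_0^h\mathbb E_z\|\Theta(\hat Z_t)-I\|_{\rm F}^2\,dt.
$$

**Lemma 4.4** (Local errors). *The time-$h$ kernel of (1.2) satisfies the inequalities of Definition 4.1 at every $z$ with $S(z)\le h^r\|p\|$.*

*Proof.* Drive (1.2) and (ULD) from $z$ with the same Brownian motion, and let $Q:=\sup_{t\le h}\|\hat P_t-P_t\|_{L^2}$. Then $\|\hat X_t-X_t\|_{L^2}\le hQ$ for $t\le h$, and
$$
\hat P_t-P_t=-\int_0^te^{-\gamma(t-t')}\bigl(\nabla V(\hat X_{t'})-\nabla V(X_{t'})\bigr)dt'+\sqrt{2\gamma}\int_0^te^{-\gamma(t-t')}\bigl(\Theta(\hat Z_{t'})^{1/2}-I\bigr)dB_{t'}.
$$
The first term has $L^2$ norm at most $\beta h^2Q\le Q/2$. The second is centered and has $L^2$ norm at most $S$. Hence the strong error is at most $Q\le2S$, and the weak error is at most $\beta h^2Q\le2\beta h^2S$. Finally, $2h^r\le(\sqrt\beta h)^r$. ∎

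Given $V$, call a law $\boldsymbol\mu$ *sustainable* if it is invariant for (1.2) for some such $\Theta$, and
$$
\log(1+\chi^2(\boldsymbol\mu\,\|\,\boldsymbol\pi))\le\kappa^\delta,\qquad\boldsymbol\mu\bigl(S^2>h^{2r}d/4\bigr)\le\exp(-d^{3/5}).
$$
An integrator of order $r$ can keep such a law nearly fixed for the whole run, which has the following consequence.

**Lemma 4.5** (Sustainable laws are close). *Let $V$ be as in Theorem 4.2, and let $\boldsymbol\mu_+$ and $\boldsymbol\mu_-$ be sustainable for $V$. Then the position marginals of $\boldsymbol\mu_+\mathbf R$ and $\boldsymbol\mu_-\mathbf R$ are within $3\varepsilon$ in total variation.*

*Proof.* Let $\boldsymbol\mu$ be sustainable. Define $\hat{\mathbf P}(z,\cdot)$ by running (1.2) for time $h$ if $S(z)\le h^r\|p\|$, and (ULD) otherwise. By Lemma 4.4, this is an integrator of order $r$.

By Cauchy–Schwarz and Gaussian concentration,
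$$
\boldsymbol\mu(\|p\|^2<d/4)\le\exp(\kappa^\delta/2-cd)\le\exp(-d^{3/5}).
$$
Hence $\boldsymbol\mu(S>h^r\|p\|)\le2\exp(-d^{3/5})$. Couple the chain with the stationary solution of (1.2), observed at multiples of $h$, until the first visit to this set. For $n\le N$, a union bound gives
$$
\mathsf{TV}(\boldsymbol\mu\hat{\mathbf P}^n,\boldsymbol\mu)\le2N\exp(-d^{3/5})\le\varepsilon/2,
$$
where we used $N\le\kappa d/\varepsilon$ and $\varepsilon\ge e^{-\sqrt d}$. By the assumed guarantee, the position marginal of $\boldsymbol\mu\mathbf R$ is within $3\varepsilon/2$ of $\pi$. Apply this to $\boldsymbol\mu_+$ and $\boldsymbol\mu_-$. ∎

### 4.3 Warm up: Gaussian targets

**Lemma 4.6** (Gaussian constraints). *We have $Nh\ge\max\{1/\gamma,\gamma\kappa/4\}$ and $h^{2r-1}\lesssim\gamma\varepsilon^2/d$.*

*Proof.* **Length of the run.** Take $V=\frac12(\alpha x_1^2+x_2^2+\dots+x_d^2)$ and $\hat{\mathbf P}=\mathbf P_h$, and let $\boldsymbol\mu$ be a translate of $\boldsymbol\pi$ in $(x_1,p_1)$. The law remains such a translate, and its mean $(v,\dot v)$ solves $\ddot v+\gamma\dot v+\alpha v=0$. The quantity $H:=\alpha v^2+\dot v^2$ equals $\log(1+\chi^2)$ and satisfies $-2\gamma H\le\dot H\le0$. Let $t\le Nh$ be the total duration of the exact steps.

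If $t\le1/\gamma$, choose the initial mean so that $(v,\dot v)(t)=(\alpha^{-1/2},0)$. Then $H(0)\le e^2\le\kappa^\delta$. If instead $t\le\gamma\kappa/4=\gamma/(2\alpha)$, start from $(\alpha^{-1/2},0)$. Then $H\le1$ and $|\dot v|\le\sqrt\alpha/\gamma$ throughout, so $v(t)\ge\alpha^{-1/2}/2$.

In both cases, by (2.2), the first coordinate of the output is Gaussian with mean at least $\alpha^{-1/2}/4$ and variance at most $2/\alpha$. It is positive with probability greater than $0.55$, which contradicts the guarantee when $\varepsilon_0\le1/20$.

**Step size.** Take $V=\|x\|^2/2$ and $\Theta=(1\pm\eta)I$ with $\eta:=C_1\varepsilon/\sqrt d$. Here $C_1$ is a large universal constant and $C_1\varepsilon_0\le1/2$. The laws $\boldsymbol\mu_\pm=\mathcal N(0,(1\pm\eta)I_{2d})$ are invariant and have $\log(1+\chi^2)=-d\log(1-\eta^2)\le1$. Since $S^2=2\gamma hd\eta^2$, both are sustainable if $h^{2r-1}\ge8\gamma\eta^2$.

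By (2.2), the position marginals of $\boldsymbol\mu_\pm\mathbf R$ are $\mathcal N(0,v_\pm I_d)$ with $v_+/v_--1\asymp\eta$. Their total variation distance is at least $c\sqrt d\,\eta>3\varepsilon$. Lemma 4.5 therefore forces $h^{2r-1}<8\gamma\eta^2$. ∎

### 4.4 The sharp step size constraint

**Lemma 4.7** (Non-Gaussian constraint). *If $\kappa^{-5/8}\le\gamma\le\kappa^{-1/4}$, then $h^{2r-1}\le C_\delta\,\gamma^{2-\delta}\varepsilon^2/d$.*

*Proof.* Apply Theorem 3.1 with $\delta/2$ in place of $\delta$, and write $\boldsymbol\pi_0$ for the resulting Gibbs law on $\mathbb R^{2D}$. Let the target consist of $n:=\lfloor d/D\rfloor$ independent copies of this block, with standard Gaussians in the remaining coordinates. Its Hessian lies between $\alpha I$ and $2I$. Put
$$
b:=\boldsymbol\pi_0(gx_1^2)\ge\gamma^{\delta/2},\qquad\eta:=\frac{C_2\varepsilon}{b\sqrt n},
$$
where $C_2$ is a large universal constant and $C_2\varepsilon_0\le1$. Since $n\ge\kappa^2/(2D)\ge\gamma^{-16/5}/(2D)$, we have $\eta\le\gamma^{1+\delta/2}$.

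Let $\boldsymbol\mu_\pm$ be the product law with factor $(1\pm\eta g)\boldsymbol\pi_0$ in each block and unchanged Gaussian factors elsewhere. It is invariant when each block is run at the temperature given by Theorem 3.1. Moreover,
$$
\log(1+\chi^2(\boldsymbol\mu_\pm\,\|\,\boldsymbol\pi))\le n\eta^2\le\gamma^{-\delta}\le\kappa^\delta.
$$

**Cost of the perturbation.** In each block, $|\Theta-1|\le2\eta|\theta|$. So under $\boldsymbol\mu_\pm$, the variable $S^2$ is a sum of $n$ independent non-negative terms, each at most $8Dh\eta^2\gamma^{1-\delta}$. By stationarity and $\|\theta\|_2^2\le\gamma$, each has mean at most $16Dh\eta^2\gamma^2$. The Chernoff bound gives
$$
\boldsymbol\mu_\pm\bigl(S^2>32dh\eta^2\gamma^2\bigr)\le\exp\bigl(-\tfrac23n\gamma^{1+\delta}\bigr)\le\exp(-d^{3/5}),
$$
because $\gamma^{1+\delta}\ge\kappa^{-2/3}\ge d^{-1/3}$. Thus both laws are sustainable if $h^{2r-1}\ge128\gamma^2\eta^2$.

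**Effect of the perturbation.** The kernel $\mathbf R$ acts independently on the blocks. Draw $Z\sim\boldsymbol\pi_0$, apply $\mathbf R$, and let $Y$ be the square of the resulting first position coordinate. By (2.2) and the last statement of Theorem 3.1, $\|Y\|_{L^4}\lesssim1$ and $\|Y-x_1(Z)^2\|_{L^2}\lesssim h$.

Lemma 4.6 gives $h\le\gamma^{1/(2r-1)}\le\gamma^\delta=o(b)$, and also $n^{-1/2}=o(b)$. Put $\bar Y:=Y-\mathbb EY$. Since $\boldsymbol\pi_0(g)=0$ and $\|g\|_2\le1$, Taylor expansion gives
$$
\begin{aligned}
c_0&:=\mathbb E\,e^{\mathrm i\bar Y/\sqrt n}=1+O(1/n),\\
c_1&:=\mathbb E\bigl[g(Z)e^{\mathrm i\bar Y/\sqrt n}\bigr]=\frac{\mathrm i}{\sqrt n}\bigl(b+O(h+n^{-1/2})\bigr)=\frac{\mathrm ib}{\sqrt n}(1+o(1)).
\end{aligned}
$$

Let $\bar Y_j$ be the corresponding function of the position in block $j$. Under $\boldsymbol\mu_\pm\mathbf R$, the mean of $\exp(\mathrm i\sum_j\bar Y_j/\sqrt n)$ is
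$$
(c_0\pm\eta c_1)^n=c_0^n\exp\bigl(\pm\mathrm iC_2\varepsilon(1+o(1))\bigr).
$$
As $|c_0|^n\gtrsim1$, the two means differ by at least $cC_2\varepsilon$. For large $C_2$, the two position marginals are thus more than $3\varepsilon$ apart. Lemma 4.5 now forces
$$
h^{2r-1}<128\gamma^2\eta^2\lesssim D\gamma^{2-\delta}\varepsilon^2/d.\qquad∎
$$

*Proof of Theorem 4.2.* Let $q:=1/(2r-1)\le1/3$. By Lemma 4.6,
$$
N\gtrsim\max\{\gamma^{-1-q},\,\kappa\gamma^{1-q}\}\,(d/\varepsilon^2)^q.
$$
If $\gamma\le\kappa^{-5/8}$, the maximum is at least $\kappa^{5(1+q)/8}\ge\kappa^{1/2+q}$. If $\gamma\ge\kappa^{-1/4}$, it is at least $\kappa^{(3+q)/4}\ge\kappa^{1/2+q}$.

In the remaining range, Lemmas 4.6 and 4.7 give
$$
N\ge c_\delta\,\gamma^{\delta q}\max\{\gamma^{-1-2q},\,\kappa\gamma^{1-2q}\}\,(d/\varepsilon^2)^q.
$$
This maximum is smallest at $\gamma=\kappa^{-1/2}$, where it equals $\kappa^{1/2+q}$. Also $\gamma^{\delta q}\ge\kappa^{-\delta/3}$. In every case, the constants are absorbed by taking $\kappa_0$ large. ∎

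## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.3

Let $Z=(X,P)$ solve (ULD) from $z$. For $v\in\mathbb R^{2D}$, let $q_v:[0,1]\to\mathbb R^D$ be the cubic with $(q_v,\dot q_v)(0)=v$ and $(q_v,\dot q_v)(1)=0$. The process $(X+q_v,P+\dot q_v)$ starts at $z+v$ and ends at $Z_1$. It solves (ULD) with $dB_t$ replaced by $dB_t+\Gamma_v\,dt$, where
$$
\Gamma_v:=\frac{\ddot q_v+\gamma\dot q_v+\nabla V(X+q_v)-\nabla V(X)}{\sqrt{2\gamma}}.
$$
By Girsanov's theorem, for bounded $F$,
$$
\mathbf P_1F(z+v)=\mathbb E\Bigl[F(Z_1)\exp\Bigl(-\int_0^1\Gamma_v\cdot dB-\frac12\int_0^1\|\Gamma_v\|^2\,dt\Bigr)\Bigr].
$$

By (3.2), we have the deterministic bounds $\|\Gamma_v\|\lesssim\|v\|/\sqrt\gamma$ and $\|\nabla_v^j\Gamma_v\|\lesssim\gamma^{-j/2}$ for $1\le j\le4$. So for $\|v\|\le\sqrt\gamma$ and $0\le j\le4$, the $j$-th derivative of the exponential in $v$ has $L^2$ norm $O(\gamma^{-j/2})$. By Cauchy–Schwarz,
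$$
\|\nabla^j\mathbf P_1F(z+v)\|^2\lesssim\gamma^{-j}\,\mathbf P_1(F^2)(z),\qquad\|v\|\le\sqrt\gamma. \tag{A.1}
$$

Take $j=0$ and average (A.1) over the ball of radius $\sqrt\gamma$ around a point of $K$. This ball has $\boldsymbol\pi$-measure at least $\gamma^C$, so $\sup_K|\mathbf P_1F|\le\gamma^{-C}\|F\|_2$. If $\boldsymbol\pi(F)=0$, applying this bound to $(\mathbf P_tF)^2$ and using Proposition 2.1 gives
$$
\sup_K\mathbf P_1\bigl((\mathbf P_tF)^2\bigr)\le\|F\|_\infty^2\min\{1,\gamma^{-C}e^{-c\gamma t}\}.
$$
Now (A.1), with $v=0$ and $\mathbf P_tF$ in place of $F$, gives (3.4). The same argument works on any compact set. The statement for $\mathbf P^*$ follows because $K$ is symmetric under $p\mapsto-p$.

The integral defining $u$ therefore converges locally uniformly. So $\mathcal Lu=\boldsymbol\pi(f)-f$ in distributions, and $u$ is smooth. The contribution of $t\ge1$ to (3.5) is bounded by integrating (3.4). For $t\le1$, (3.2) and Grönwall's inequality bound the $j$-th derivative of the stochastic flow by $O(\gamma^{-(j-1)/2})$ for $1\le j\le4$. Since $f$ and its derivatives are $\widetilde O(1)$, the chain rule gives $\|\nabla^j\mathbf P_tf\|_\infty=\widetilde O(\gamma^{-j/2})$. This proves (3.5). ∎

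### A.2 Proof of Lemma 3.4

Write $a:=\xi/\omega^2$ and $\zeta:=(a,\dot a)$. We call $[t_j,t_{j+1}]$ stage $j$, and a subscript $j$ denotes evaluation at time $t_j$.

**Step 1: a single trajectory.** This step applies to the trajectories from both $z$ and $\tilde z$. The gate moves harmonically while $\|s\|_\infty<3L$. Hence $\|s\|_\infty\le2L$, $\|\dot s\|_\infty\le2$, and $\Lambda(s)=1$ throughout $[0,L]$. The other coordinates form the Hamiltonian system
$$
\ddot a+a=-\varphi(y)U'(a),\qquad\ddot y+\omega^2y=-\omega^4\varphi'(y)U(a). \tag{A.2}
$$
In particular $\ddot y=\widetilde O(\omega^2)$, so
$$
|y(t)-t|\le\tau,\qquad|\dot y(t)-1|\le\tau/(2L)\qquad(0\le t\le L). \tag{A.3}
$$

In stage $j$, the coefficient $\varphi(y(t))$ thus vanishes outside the *windows* $|t-t_j-i\varpi|\le2\tau$, $1\le i\le M$, and its integral over the stage is $1+O(\tau)$. So $\|\zeta\|$ changes by at most $6$ per stage, and $\|\zeta\|\le2m^2$ throughout. This proves the first assertion of the lemma.

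Within stage $j$, introduce rotating coordinates $A_1,A_2$ by
$$
a=A_1\cos(t-t_j)+A_2\sin(t-t_j),\qquad\dot a=-A_1\sin(t-t_j)+A_2\cos(t-t_j).
$$
An equation $\ddot a+a=F$ becomes
$$
\dot A_1=-F\sin(t-t_j),\qquad\dot A_2=F\cos(t-t_j). \tag{A.4}
$$
In the windows, the sine is $O(\tau)$ and the cosine is $1+O(\tau)$. Hence $A_1=a_j+O(\tau)$ during the stage, and
$$
a(t)=a_j+O(\tau m^2)=a_j+o(\sigma)\quad\text{in the windows}. \tag{A.5}
$$

**Step 2: the difference over one stage.** Use bars for differences between the two trajectories, so that $\bar a=\tilde a-a$. Let $\mathtt d(t):=\sup_{t'\le t}\|\bar\zeta(t')\|$. By (A.2),
$$
|\ddot{\bar y}+\omega^2\bar y|\le\widetilde O(\omega^4)(|\bar a|+|\bar y|),
$$
with zero initial data. Since $L=\widetilde O(1)$, this gives $|\bar y(t)|\le\widetilde O(\omega^4)\,\mathtt d(t)$.

Suppose that $\operatorname{dist}(a_j,\mathbb Z)\ge3\sigma$ and $|\bar a_j|\le\sigma$. By (A.5), in the windows both $a$ and $\tilde a$ lie in one interval on which $U'$ has slope $-3$. Therefore
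$$
\ddot{\bar a}+\bar a=3\varphi(y)\,\bar a+\widetilde O(\omega^4)\,\mathtt d(t),
$$
and the right side vanishes outside the windows. Grönwall's inequality gives $\mathtt d_{j+1}\lesssim\mathtt d_j$.

Now apply (A.4) to $\bar a$. It gives $\bar A_1=\bar a_j+O(\tau\mathtt d_j)$, hence $\bar a=\bar a_j+O(\tau\mathtt d_j)$ in the windows, and hence
$$
\bar A_2(t)=\dot{\bar a}_j+3\bar a_j\int_{t_j}^t\varphi(y)\,dt'+O(\tau\mathtt d_j).
$$
A stage lasts an integer number of periods plus a quarter period, so $\bar\zeta=(\bar A_2,-\bar A_1)$ at its end. We conclude that
$$
\bar\zeta_{j+1}=J\bar\zeta_j+O(\tau\mathtt d_j),\qquad\sup_{[t_j,t_{j+1}]}\|\bar\zeta\|\lesssim\|\bar\zeta_j\|+\tau\mathtt d_j,\qquad J:=\begin{pmatrix}3&1\\-1&0\end{pmatrix}. \tag{A.6}
$$

**Step 3: iteration.** The eigenvalues of $J$ are $\lambda^{\pm1}$, and $(0,1)$ is not an eigenvector. So $\|J^j\|\lesssim\lambda^j$, and $\lambda^{-j}J^j(0,1)=w+O(\lambda^{-2j})$ for a fixed vector $w\ne0$. Call $z$ *good* if $\operatorname{dist}(a_j,\mathbb Z)\ge3\sigma$ for all $j<m$ and $|\langle\zeta_m,w\rangle|\ge1$.

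For good $z$, we claim that $\mathtt d_j\le C_*\lambda^j\ell$ for all $j\le m$, with a sufficiently large constant $C_*$. This holds for $j=0$, since $\bar\zeta_0=(0,\ell)$. Suppose it holds up to some $j<m$. Then $|\bar a_i|\le C_*m^{-3}\le\sigma$ for $i\le j$, so (A.6) applies in stages $0,\dots,j$ and yields
$$
\bar\zeta_i=J^i(0,\ell)+O(C_*m\tau\lambda^i\ell),\qquad i\le j+1. \tag{A.7}
$$
For small $\gamma$ we have $C_*m\tau\le1$. Then (A.7) and the second part of (A.6) bound $\|\bar\zeta\|$ in stage $j$ by $C\lambda^j\ell$, with $C$ independent of $C_*$. This closes the induction.

At $i=m$, (A.7) reads $\bar\zeta_m=m^{-3}(w+O(m^{-9}))$. Since $\|\zeta_m\|\le2m^2$,
$$
E(\Phi_L\tilde z)-E(\Phi_Lz)=\omega^4\bigl(\langle\zeta_m,\bar\zeta_m\rangle+\tfrac12\|\bar\zeta_m\|^2\bigr)=\omega^4m^{-3}\bigl(\langle\zeta_m,w\rangle+o(1)\bigr).
$$
For good $z$, this has absolute value at least $\omega^4m^{-4}$.

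**Step 4: most points are good.** The flow of (A.2) preserves volume in $(\zeta,y,\dot y)$. At each time $t_j$, (A.3) confines $(y,\dot y)$ to a rectangle with eight times the area of the initial one, and $\zeta$ lies in the disc of radius $2m^2$.

In this disc, the set $\{\operatorname{dist}(a,\mathbb Z)<3\sigma\}$ has relative area $O(\sigma)$, and the strip $\{|\langle\zeta,w\rangle|<1\}$ has relative area $O(m^{-2})$. By a union bound, the fraction of $\mathcal A$ that is not good is $O(m\sigma+m^{-2})=O(1/m)$. ∎

### A.3 Proof of Lemma 3.5

Let $T:=m^2/\gamma$. For $z\in\mathcal B$, let $Z^0$ solve (ULD) from $z$ with the quadratic potential $V-W$, using the same Brownian motion as the solution $Z$ with potential $V$. The two agree until $Z^0$ enters
$$
\{1\le y\le L-1,\ \|s\|_\infty\le4L\}\supseteq\operatorname{supp}W.
$$
Let $\mathsf p(z)$ be the probability that this happens by time $T$.

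**Step 1: reduction to the return probability.** By (3.4), times $t>T$ contribute $O(1)$ to $u(z)$. Under $Z^0$, the coordinate $\xi_t$ is Gaussian with mean and variance at most $1$ in absolute value, so $\mathbb E|f(\xi_t)-\xi_t^2|\le e^{-cm^2}$.

The generator of $Z^0$ maps the function $u_0$ of (3.1) to $1-\xi^2$. The second moments of $(\xi_t,\dot\xi_t)$ converge at rate $e^{-\gamma t}$. By Dynkin's formula,
$$
\int_0^T\mathbb E_zf(Z_t^0)\,dt=u_0(z)+\text{const}+O(1),
$$
with a constant independent of $z$. On $\mathcal B$ we have $u_0=E/\gamma+O(1)$. Hence, for a suitable $u_*$,
$$
|u(z)-E(z)/\gamma-u_*|\le4m^2T\,\mathsf p(z)+O(1).
$$
It remains to choose frequencies for which the average of $\mathsf p$ over $\mathcal B$ is $\widetilde O(\omega^5)$. From now on, all coordinates are those of $Z^0$.

**Step 2: times before $1/\omega$.** On this interval, the mean of $\dot y(t)$ is $\cos(\omega t)+o(1)\ge1/2$. Integration by parts bounds its fluctuation by $C\sqrt\gamma\sup_{t\le1/\omega}\|B_t\|$. So, except with probability $O(e^{-c\omega/\gamma})$, the clock is increasing and stays above $L-1$.

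**Step 3: times between $1/\omega$ and $T$.** Each $\dot s_i(t)$ is Gaussian with mean $O(1)$ and variance at most $1$. By Jensen's inequality, the integral of $|\dot s_i|$ over a unit interval is sub-Gaussian with parameter $O(1)$. So, except with probability $O(Te^{-cL^2})$, a return in $[1/\omega,T]$ implies that $\|s(t)\|_\infty\le5L$ at some integer $t\in[1/\omega,T+1]$.

Let $z$ be uniform on $\mathcal B$. The gate coordinates are then independent. With $G_i(t):=e^{-\gamma t/2}\sin(\nu_it)/\nu_i$,
$$
s_i(t)=(\dot G_i+\gamma G_i)(t)\,s_i(0)+G_i(t)\,\dot s_i(0)+\sqrt{2\gamma}\int_0^tG_i(t-t')\,dB^{(i)}_{t'}.
$$
The law of $\dot s_i(0)$ is at most a constant times the standard Gaussian law. After replacing it by that law, $s_i(t)$ is Gaussian conditionally on $s_i(0)$, with variance
$$
G_i(t)^2+2\gamma\int_0^tG_i(t')^2\,dt'\gtrsim\frac{\sin^2(\nu_it)}{\omega^2}.
$$
Indeed, the first term suffices for $t\le1/\gamma$, and the second is $\gtrsim\omega^{-2}$ for $t\ge1/\gamma$. Therefore
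$$
\mathbb P(\|s(t)\|_\infty\le5L)\le\prod_{i=1}^k\min\Bigl\{1,\frac{CL\omega}{|\sin(\nu_it)|}\Bigr\}.
$$

Now draw the $\nu_i$ independently and uniformly from $[\omega,2\omega]$. Each phase $\nu_it$ is uniform on an interval of length $\omega t\ge1$, so each factor has mean $O(L\omega\log(1/\omega))=\widetilde O(\omega)$. The sum of the products over the integers $t\in[1/\omega,T+1]$ thus has mean
$$
\widetilde O(T\omega^k)=\widetilde O(\omega^k/\gamma)=\widetilde O(\omega^5).
$$
Some choice of frequencies attains this bound. The exceptional probabilities in Steps 2 and 3 are smaller, uniformly in the frequencies, which completes the proof. ∎
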